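\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\title{ReLU Neural Networks of Near-Linear Size\\ Exactly Represent Convex Hybrid Zonotopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The outputs of a ReLU neural network over a box form a hybrid zonotope of linear size. We ask when the converse holds. We show that every convex hybrid zonotope with $s$ generators and dimension $d$ is exactly the output set of a network with two hidden layers and size $O(s+d\log d)$, however many vertices and facets it has. Every star-shaped hybrid zonotope is the output set of a network of polynomial size, although bounded depth no longer suffices at that size. Every connected hybrid zonotope is an output set, but networks of polynomial encoding length approximate all of them if and only if $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$. Applications include a near-linear-size ReLU filter for hard control input constraints and a polynomial-size network whose output set is the traveling salesman polytope.
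\end{abstract}

\section{Introduction}
We study which hybrid zonotopes \cite{bird} are the output sets of small feed-forward networks with rectified linear units (ReLU). Ortiz, Vellucci, Koeln, and Ruths \cite{ortiz} showed that the image of a box under such a network is a hybrid zonotope with one generator per input and five per neuron. They call the representation equivalent, and their translation runs from networks to sets. The reverse translation is a different kind of problem. A hybrid zonotope discards the factors that violate its constraints, whereas a network must send every input into the set, and must do so continuously. Our main result is that for convex sets this costs only a constant factor and an additive term $O(d\log d)$. We then show how the cost grows as convexity is relaxed.

Every continuous piecewise affine function is computed by a ReLU network \cite{arora}, and for a scalar function a number of neurons quadratic in the number of pieces suffices \cite{chen}. Applied to a map built from a triangulation of a hybrid zonotope, these results give exponentially large networks. This is so even for constrained zonotopes \cite{scott}, which have no binary generators. Generative networks have been studied for their ability to approximate distributions \cite{bailey,perekrestenko}, which does not determine their exact output sets. Polynomial images of a ball are the subject of \cite{fernando}. Hertrich and Loho \cite{hertrich} relate network size to extended formulations when the network computes the support function of a polytope, rather than its points.

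The closest constructions come from work on hard output constraints. The method of \cite{frerix} converts linear inequalities into vertices and rays, and that of \cite{caffnet} considers subsets of constraints that may be active together. Both lists can be exponentially long. Gauge maps and ray scaling \cite{tabas,rayen} avoid enumeration, but they divide by an input-dependent quantity and so are not ReLU networks. We know of no earlier polynomial bound for ReLU networks, even when the set is a polytope given by its facets.

Our approach supplies the factors of the hybrid zonotope as inputs and measures how far they are from feasible. The network then moves its output toward the center of the set at a rate that dominates this error. Such a motion calls for a product of two variables, which a ReLU network cannot compute. However, the direction of motion is needed only to $O(\log d)$ bits per coordinate. These bits can be supplied as further inputs and checked along with the factors.

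\textbf{Notation:} Sets are written in calligraphic letters, $\mathcal{B}_\infty^d=[-1,1]^d$, $\mathbf{1}$ is a vector of ones, and $\otimes$ is the Kronecker product. Unmarked norms and all distances refer to the $\infty$-norm. The ReLU function $\varphi(v)=\max\{0,v\}$ and the saturation $\psi(v)=\varphi(v)-\varphi(v-1)$ act element-wise. A set is \emph{star-shaped about} $z$ if it contains the segment from $z$ to each of its points. The \emph{encoding length} of rational data is its total number of bits.

\section{Hybrid Zonotopes}
\begin{definition}\cite{bird}
A \emph{hybrid zonotope} with $n_g$ continuous generators, $n_b$ binary generators, and $n_c$ constraints is a set
\begin{equation}
\mathcal{Z}=\left\{G\xi+c \;\middle|\; \xi\in[0,1]^{n_g}\times\{0,1\}^{n_b},\ A\xi=b\right\},
\end{equation}
where $s=n_g+n_b$, $G\in\mathbb{R}^{m\times s}$, and $A\in\mathbb{R}^{n_c\times s}$.
\end{definition}

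The usual factors in $[-1,1]$ and $\{-1,1\}$ are recovered as $2\xi-\mathbf{1}$. We write $\xi^b$ for the binary part of $\xi$. Fixing $\xi^b$ gives a polytope, called a \emph{leaf}, and $\mathcal{Z}$ is the union of its leaves. We always assume that $\mathcal{Z}$ is nonempty and that redundant equations have been removed, so $A$ has full row rank and $n_c\le s$. The dimension $d$ of the affine hull of $\mathcal{Z}$ is also at most $s$.

A linear inequality among bounded variables costs one continuous generator, for its slack. The product $w=\zeta\lambda$ of $\zeta\in\{0,1\}$ and $\lambda\in[0,1]$ is enforced by the inequalities \cite{mccormick}
\begin{equation}\label{eq:product}
0\le w\le\zeta,\qquad \lambda+\zeta-1\le w\le\lambda .
\end{equation}

\begin{example}[Fan and Comb]\label{ex:sets}
For $\theta\in(0,1)$, define
\begin{align*}
\mathcal{F}_k&=\{(t,\theta^jt) \mid t\in[0,1],\ j=0,\dots,2^k-1\},\\
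\mathcal{C}_k&=\big([0,1]\times\{0\}\big)\cup\big(\{1,\tfrac12,\tfrac13,\dots,\tfrac1{2^k}\}\times[0,1]\big).
\end{align*}
With binary $\zeta_i$, the fan $\mathcal{F}_k$ consists of the points $(y_0,y_k)$ for which $y_0\in[0,1]$ and $y_{i+1}=y_i-(1-\theta^{2^i})\zeta_iy_i$. The comb $\mathcal{C}_k$ consists of the points $(x,y)\in[0,1]^2$ for which
\begin{equation*}
y\le\zeta_k,\qquad \Big|x+\sum_{i=0}^{k-1}2^i\zeta_ix-1\Big|\le2^k(1-\zeta_k).
\end{equation*}
By \eqref{eq:product}, both are hybrid zonotopes with $O(k)$ generators, and the comb has encoding length polynomial in $k$. Each point of the fan is joined to the origin by one segment within the set, and each point of the comb by at most two.
\end{example}

\section{Hybrid Zonotope Representation as a Neural Network}
A ReLU network $f:\mathbb{R}^n\to\mathbb{R}^m$ with $L$ hidden layers is given by $x^0=x$ and
\begin{equation}\label{eq:network}
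\begin{aligned}
x^{\ell+1}&=\varphi(W^\ell x^\ell+b^\ell),\qquad \ell=0,\dots,L-1,\\
f(x)&=W^Lx^L+b^L .
\end{aligned}
\end{equation}
If it has $n_N$ neurons, its \emph{size} is $n+n_N$. Its \emph{output set} is $f([0,1]^n)$. Since $v=\varphi(v)-\varphi(-v)$ carries a value through a layer, any sequence of affine and ReLU operations can be put in the form \eqref{eq:network} at polynomial cost.

By \cite[Cor.~1]{ortiz}, the output set is a hybrid zonotope with
\begin{equation}\label{eq:forward}
n_g=n+4n_N,\qquad n_b=n_N .
\end{equation}
We first identify the sets that arise when size is ignored.

\begin{theorem}\label{thm:connected}
A set is the output set of a ReLU network if and only if it is a connected hybrid zonotope. One hidden layer always suffices.
\end{theorem}
\begin{proof}
Necessity follows from \cite{ortiz} and continuity. Conversely, triangulate the connected set $\mathcal{Z}$ and let $n\ge1$ bound the dimensions of the simplices. The edge graph is connected. By walking along edges from one simplex to the next, we obtain a list of vertices $v_0,\dots,v_{Kn}$, with repetitions, such that the convex hulls of the blocks $v_{kn},\dots,v_{(k+1)n}$ have union $\mathcal{Z}$. Let $\sigma_i=Knx_1-\sum_{j=2}^ix_j$ and
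\begin{equation*}
f(x)=v_0+\sum_{k=0}^{K-1}\sum_{i=1}^n\psi(\sigma_i-kn)(v_{kn+i}-v_{kn+i-1}).
\end{equation*}
If $kn\le\sigma_1\le(k+1)n$, then the coefficients of earlier blocks are $1$ and those of later blocks are $0$. Hence
\begin{equation*}
f(x)=v_{kn}+\sum_{i=1}^n\mu_i(v_{kn+i}-v_{kn+i-1})
\end{equation*}
with $1\ge\mu_1\ge\dots\ge\mu_n\ge0$. These points form the convex hull of block $k$. Every such $\mu$ is attained, at $x_1=(kn+\mu_1)/(Kn)$ and $x_i=\mu_{i-1}-\mu_i$ for $i\ge2$.
\end{proof}

The triangulation may be exponentially large in $s$. To work with the factors directly, we use a standard error bound in the spirit of Hoffman \cite{hoffman}.

\begin{lemma}\label{lem:error}
Let $p:[0,1]^n\to[0,\infty)$ be continuous and piecewise affine, with at least one zero. There is $C>0$ such that every $x\in[0,1]^n$ is within distance $Cp(x)$ of a zero of $p$.
\end{lemma}
\begin{proof}
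Divide the cube into finitely many polytopes on which $p$ is affine. We may assume $p\not\equiv0$. Let $\eta$ be the least positive value of $p$ at their vertices. Write $x$ as a convex combination of the vertices of one polytope. The total weight on vertices with $p>0$ is at most $p(x)/\eta$. If this weight is less than $1$, transferring it to a vertex of the same polytope with $p=0$ gives a zero within distance $p(x)/\eta$. Otherwise $p(x)/\eta\ge1$ and any zero will do. Thus $C=1/\eta$.
\end{proof}

We can now give the main construction.

\begin{theorem}\label{thm:main}
Let the hybrid zonotope $\mathcal{Z}\subseteq\mathcal{B}_\infty^d$ be star-shaped about every point of $r\mathcal{B}_\infty^d$, where $r>0$. Set $q=\lceil\log_2(2/r)\rceil$ and $M=d(q+1)$. Then $\mathcal{Z}$ is exactly the output set of a network with two hidden layers, $s+M+d$ inputs, and $2n_b+2n_c+3M+4d$ neurons.
\end{theorem}
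\begin{proof}
Let $\varepsilon=2^{-q}\le r/2$ and
\begin{equation*}
U=\mathbf{I}_d\otimes\begin{bmatrix}-1&2^{-1}&2^{-2}&\cdots&2^{-q}\end{bmatrix}.
\end{equation*}
Every point of $\mathcal{B}_\infty^d$ equals $U\beta+\varepsilon e$ for some $\beta\in\{0,1\}^M$ and $e\in[0,1]^d$. Each row of $[U\;\;\varepsilon\mathbf{I}_d]$ has $1$-norm equal to $2$.

The input of the network is $(\xi,\beta,e)\in[0,1]^{s+M+d}$. Define the penalty
\begin{equation*}
\begin{aligned}
p={}&\|A\xi-b\|_1+\|G\xi+c-U\beta-\varepsilon e\|_1\\
&+\textstyle\sum_\zeta\min\{\zeta,1-\zeta\},
\end{aligned}
\end{equation*}
where $\zeta$ runs over the entries of $\xi^b$ and $\beta$. At a zero of $p$, the vector $\beta$ is binary and $U\beta+\varepsilon e\in\mathcal{Z}$. Every point of $\mathcal{Z}$ arises in this way. With $C$ from Lemma \ref{lem:error}, set $\delta=4Cp/r$ and
\begin{equation}\label{eq:main}
f(\xi,\beta,e)=U\varphi(\beta-\delta\mathbf{1})+\varepsilon e .
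\end{equation}

The inputs with $\delta=0$ produce exactly $\mathcal{Z}$. If $\delta\ge1$, then $f=\varepsilon e\in r\mathcal{B}_\infty^d\subseteq\mathcal{Z}$. Now let $0<\delta<1$. There is a zero $(\xi^*,\beta^*,e^*)$ of $p$ within distance $r\delta/4$ of the input, and $z^*=U\beta^*+\varepsilon e^*$ lies in $\mathcal{Z}$. Because $\beta^*$ is binary,
\begin{equation*}
\varphi(\beta^*-\delta\mathbf{1})=(1-\delta)\beta^* .
\end{equation*}
Because $\varphi$ is $1$-Lipschitz, there is a vector $\rho$ with $\|\rho\|\le r\delta/2$ such that
\begin{equation*}
\begin{aligned}
f&=(1-\delta)U\beta^*+\varepsilon e^*+\rho\\
&=(1-\delta)z^*+\delta\,(\varepsilon e^*+\rho/\delta).
\end{aligned}
\end{equation*}
The vector $\varepsilon e^*+\rho/\delta$ lies in $r\mathcal{B}_\infty^d$, so $f\in\mathcal{Z}$.

The first hidden layer has two neurons for each of the $n_c+d$ absolute values. It has two more for each of the $n_b+M$ terms $\min\{\zeta,1-\zeta\}=\varphi(\zeta)-\varphi(2\zeta-1)$, and these also carry $\beta$ forward. A further $d$ neurons carry $e$. The second hidden layer computes $\varphi(\beta-\delta\mathbf{1})$ and carries $e$, using $M+d$ neurons. Adding these counts proves the claim.
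\end{proof}

Every convex hybrid zonotope is a polytope, and a classical change of coordinates makes it satisfy the hypothesis.

\begin{lemma}\label{lem:position}
A polytope $\mathcal{P}$ of dimension $d\ge1$ has affine coordinates on its affine hull in which $r\mathcal{B}_\infty^d\subseteq\mathcal{P}\subseteq\mathcal{B}_\infty^d$, with $r=1/(2d(d+1))$.
\end{lemma}
\begin{proof}
Take a simplex of largest volume spanned by vertices of $\mathcal{P}$, with barycentric coordinates $\lambda_0,\dots,\lambda_d$. Replacing its $i$th vertex by $v$ multiplies the volume by $|\lambda_i(v)|$, so $|\lambda_i|\le1$ on $\mathcal{P}$. The coordinates $\frac12(\lambda_i-\frac1{d+1})$, $i=1,\dots,d$, therefore place $\mathcal{P}$ in $\mathcal{B}_\infty^d$. If all of them are at most $r$ in absolute value, then $\lambda_0,\dots,\lambda_d\ge0$ and the point lies in the simplex.
\end{proof}

\begin{corollary}\label{cor:convex}
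Let $\mathcal{Z}$ be a convex hybrid zonotope of dimension $d\ge1$. Let $s^*$ be the least number of generators in a hybrid zonotope representation of $\mathcal{Z}$, and let $\nu^*$ be the least size of a network with output set $\mathcal{Z}$. Then
\begin{equation}\label{eq:equivalence}
\tfrac15s^*\le\nu^*\le5s^*+8d\log_2(d+1)+21d ,
\end{equation}
and the upper bound holds with two hidden layers.
\end{corollary}
\begin{proof}
The lower bound is \eqref{eq:forward}. For the upper bound, apply Theorem \ref{thm:main} in the coordinates of Lemma \ref{lem:position} and undo the change of coordinates in the output layer. The size is at most $5s^*+4M+5d$, and $M\le d(2\log_2(d+1)+4)$.
\end{proof}

Thus generators and network size measure the complexity of a convex set equally well, up to a constant factor, whenever $s^*\ge d\log_2(d+1)$. Depth is also of little help. If a network of any depth and size $\nu$ has a convex output set, then two hidden layers and size $25\nu+O(d\log(d+1))$ produce the same set.

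The constant $C$ in the construction may be exponentially large. For rational data, however, it comes from vertices of an explicit hyperplane arrangement, and the coordinates of Lemma \ref{lem:position} come from vertices of $\mathcal{Z}$. The network for a convex set therefore has encoding length polynomial in that of the given representation.

\section{Star-Shaped and Connected Hybrid Zonotopes}
The proof of Theorem \ref{thm:main} absorbs errors into a ball of centers. A set such as the fan has no interior, so each output must lie exactly in a subspace that depends on the binary factors. We reach these subspaces through Cramer's rule, with the denominators cleared.

\begin{lemma}\label{lem:det}
Let $R(\beta)$ be the determinant of a $k\times k$ matrix whose entries are affine in $\beta\in\mathbb{R}^{n_\beta}$, and let $T\ge1$. There is a network $\mu_R$, of size polynomial in $k+n_\beta$, such that $\mu_R(\beta,t)=tR(\beta)$ for binary $\beta$ and $|t|\le T$, and $\mu_R(\beta,0)=0$ for all $\beta$.
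\end{lemma}
\begin{proof}
By \cite{mahajan}, the determinant is the sum, over the source-to-sink paths of an acyclic graph with $O(k^3)$ nodes, of the products of the edge labels. Each label is, up to sign, $1$ or a matrix entry. Assign the value $t$ to the source, and to every other node the sum of the values of its predecessors multiplied by the edge labels. The sink receives $tR(\beta)$. The only nonlinear operations are products $\beta_ju$, which we replace by
\begin{equation*}
\varphi\big(u-B(1-\beta_j)\big)-\varphi\big(-u-B(1-\beta_j)\big).
\end{equation*}
Here $B$ bounds the absolute values of all nodes for binary $\beta$ and $|t|\le T$. This expression equals $\beta_ju$ in that case, and it always vanishes when $u=0$.
\end{proof}

\begin{theorem}\label{thm:star}
Every star-shaped hybrid zonotope with $s$ generators is exactly the output set of a network whose size is bounded by a polynomial in $s$ alone.
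\end{theorem}
\begin{proof}
Translate so that $\mathcal{Z}$ is star-shaped about the origin, and let $\mathcal{P}=\{\xi\in[0,1]^s\mid A\xi=b\}$. For $\alpha,\omega\in\{0,1\}^s$, put $D=\operatorname{diag}(\alpha)$, $H=ADA^\top$, and
\begin{equation*}
\Delta=\det H\ge0,\quad w=\Delta\omega+DA^\top\operatorname{adj}(H)(b-A\omega).
\end{equation*}
Then $Aw=\Delta b$. If $a_j$ is column $j$ of $A$, then
\begin{equation*}
w_j=\det\begin{bmatrix}H&b-A\omega\\-\alpha_ja_j^\top&\omega_j\end{bmatrix},
\end{equation*}
so Lemma \ref{lem:det} applies to $\Delta$ and to each $w_j$. (When $n_c=0$, read $\Delta=1$ and $w=\omega$.)

Every vertex $v$ of $\mathcal{P}$ has the form $w/\Delta$ with $\Delta>0$. Indeed, the columns of $A$ at the fractional entries of $v$ are independent and extend to a column basis. Let $\alpha$ indicate this basis, and let $\omega$ be zero on it and agree with $v$ elsewhere. Then $v$ and $w/\Delta$ both solve $A\xi=b$ and agree outside the basis, so they are equal.

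A \emph{code} $\beta\in\{0,1\}^{n_\beta}$ consists of $\zeta\in\{0,1\}^{n_b}$ and $s+1$ pairs $(\alpha,\omega)$. Pair $i$ determines $\Delta_i$, $w^i$, and $y^i=Gw^i+\Delta_ic$. Call the code \emph{valid} if, for all $i$,
\begin{equation*}
\Delta_i>0,\qquad 0\le w^i\le\Delta_i\mathbf{1},\qquad (w^i)^b=\Delta_i\zeta .
\end{equation*}
For a valid code, the points $y^i/\Delta_i$ lie in one leaf, so their convex hull with the origin lies in $\mathcal{Z}$. Conversely, fixing $\xi^b$ selects a face of $\mathcal{P}$, and each point of that face is a convex combination of $s+1$ of its vertices. Therefore
\begin{equation}\label{eq:union}
\mathcal{Z}=\bigcup_{\beta\text{ valid}}\Big\{\sum_it_iy^i \;\Big|\; t\ge0,\ \sum_it_i\Delta_i\le1\Big\}.
\end{equation}

Choose $\eta\in(0,1]$ no larger than any nonzero value of $\Delta_i$, $|w^i_j|$, or $|\Delta_i-w^i_j|$ over the finitely many codes, and let $T=1/\eta$. After rescaling, the inputs are $x\in[0,1]^{n_\beta}$ and $t\in[0,T]^{s+1}$. The network computes $\beta=\psi(3x-\mathbf{1})$ and the nonnegative penalties
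\begin{align*}
p_0&=3\textstyle\sum_j\min\{x_j,1-x_j\},\\
p_1&=T\textstyle\sum_i\big[\varphi(\eta-\Delta_i)+\|\varphi(-w^i)\|_1\\
&\qquad+\|\varphi(w^i-\Delta_i\mathbf{1})\|_1+\|(w^i)^b-\Delta_i\zeta\|_1\big],\\
p_2&=\varphi\big(\textstyle\sum_i\mu_{\Delta_i}(\beta,t_i)-1\big).
\end{align*}
In $p_1$, each of the determinants $R=\Delta_i$, $w^i_j$, $\Delta_i\zeta_j$ is evaluated as $\mu_R(\beta,1)$. The output is
\begin{equation*}
f=\sum_i\mu_{y^i}(\beta,t_i'),\qquad t_i'=\varphi\big(t_i-T(p_0+p_1+p_2)\big),
\end{equation*}
where $\mu_{y^i}=G\mu_{w^i}+c\,\mu_{\Delta_i}$.

If $\beta$ is not binary, then $p_0\ge1$. If it is binary but invalid, then $p_1\ge1$. In both cases $t'=0$ and $f=0\in\mathcal{Z}$.

If $\beta$ is valid, then $f=\sum_it_i'y^i$ and $0\le t'\le t$. We claim that $\sum_it_i'\Delta_i\le1$. This is immediate if $p_2=0$ or $t'=0$. Otherwise $\sum_it_i\Delta_i=1+p_2$, and some $i$ has $t_i'\le t_i-Tp_2$. Since $T\Delta_i\ge1$, this lowers the sum by at least $p_2$. The claim follows, and $f\in\mathcal{Z}$ by \eqref{eq:union}.

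Finally, any $t$ in \eqref{eq:union} satisfies $t_i\le1/\Delta_i\le T$. Taking $x=\beta$ makes all penalties vanish, so every point of $\mathcal{Z}$ is attained. The network uses polynomially many copies of Lemma \ref{lem:det}, with matrices of order at most $s+1$.
\end{proof}

If the data and the center are rational, then $\eta$ and $B$ can be chosen with polynomially many bits, so the encoding length is polynomial as well. The sets of Example \ref{ex:sets} show that Theorem \ref{thm:star} cannot hold at bounded depth, and that its bound on the encoding length fails when two segments are allowed in place of one. The first argument adapts the dimension count of Shoup and Smolensky \cite{shoup}. The second uses denominators, which appear in \cite{averkov} as an obstruction to small depth.

\begin{theorem}\label{thm:lower}
(a) If $\theta$ is transcendental, a network with real weights, $L$ hidden layers, and output set $\mathcal{F}_k$ has size at least $2^{(k-2)/(2L+2)}$.

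(b) For $k\ge3$, a rational network of any depth with output set $\mathcal{C}_k$ has encoding length at least $2^k$.
\end{theorem}
\begin{proof}
The input cube is a finite union of full-dimensional polytopes. On each, $f$ equals an affine map obtained by replacing every ReLU by the identity or by zero. Both target sets have empty interior in the plane, so each polytope is mapped onto a point or a segment. Hence, for every segment in the definition of the target, some polytope is mapped onto a nondegenerate segment of the same line.

(a) A network of size $\nu$ has at most $2\nu^{L+1}$ paths from an input to an output. Let $\mathcal{V}\subset\mathbb{R}$ be the $\mathbb{Q}$-span of the products of the weights along these paths. The Jacobians of all the affine maps have entries in $\mathcal{V}$. Thus, for each $j=0,\dots,2^k-1$, there is a nonzero $a_j\in\mathcal{V}$ with $\theta^ja_j\in\mathcal{V}$.

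Since the field $\mathbb{Q}(\theta)$ is infinite, there is a $\mathbb{Q}(\theta)$-linear functional $\lambda$ on the $\mathbb{Q}(\theta)$-span of $\mathcal{V}$ with $\lambda(a_j)\ne0$ for all $j$. Its values are rational functions of $\theta$. Rational functions of distinct degrees (numerator minus denominator) are independent over $\mathbb{Q}$, so at most $\dim\mathcal{V}$ degrees occur in $\lambda(\mathcal{V})\setminus\{0\}$. Each $j$ is a difference of two of them, because $\lambda(\theta^ja_j)=\theta^j\lambda(a_j)$. Hence $2^k\le(2\nu^{L+1})^2$.

(b) For each $j=1,\dots,2^k$, the first coordinate of one of the affine maps is the constant $1/j$. Its constant term is a sum of products of distinct weights and biases. The product of the denominators of all weights and biases is therefore divisible by $j$. It is then at least $\operatorname{lcm}(1,\dots,2^k)$, and $\operatorname{lcm}(1,\dots,K)\ge2^K$ for $K\ge7$ \cite{nair}.
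\end{proof}

Both arguments rely on exactness. If small errors are allowed, the converse for connected sets becomes equivalent to the statement that every problem solvable in polynomial space has Boolean circuits of polynomial size. That statement is widely believed to be false.

\begin{theorem}\label{thm:pspace}
The following are equivalent.

(i) Every connected rational hybrid zonotope of encoding length $\kappa$ is, for every $k\ge1$, within Hausdorff distance $2^{-k}$ of the output set of a rational network whose encoding length is bounded by a fixed polynomial in $\kappa+k$.

(ii) Statement (i) holds for subsets of $\mathbb{R}^3$ and $k=4$.

(iii) $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.
\end{theorem}
\begin{proof}
Clearly (i) implies (ii). Assume (ii) and fix a language in PSPACE. We use Barrington's construction \cite{barrington}, as applied to polynomial space by Cai and Furst \cite{cai}. It assigns to each word $w$ a sequence of $2^{q(|w|)}$ permutations of $\{1,\dots,5\}$, where $q$ is a polynomial. The $j$th permutation is computable from $(w,j)$ in polynomial time. The product is a $5$-cycle if $w$ is in the language and the identity otherwise. Concatenate these sequences over all words of length $N$, in lexicographic order, and append one identity. Call the result $\pi_0,\dots,\pi_{K-1}$.

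Define five curves $\gamma_a:[0,8K]\to\mathbb{R}^2$ with $\gamma_a(0)=(a,a)$, as follows. A curve at $(i,i)$ at time $8\tau$ moves linearly to $(i,\pi_\tau(i))$ at time $8\tau+4$, and then to $(\pi_\tau(i),\pi_\tau(i))$ at time $8\tau+8$. The curves are $1$-Lipschitz and are at least $1$ apart at every time. Their graphs in $\mathbb{R}^3$, with time as the first coordinate, are therefore at least $1/2$ apart. Let $\mathcal{Z}$ be the union of the five graphs and the segment through their final points. This set is connected.

The set $\mathcal{Z}$ is a union of segments whose integer endpoints are computed from an index by a Boolean circuit of size polynomial in $N$. Assign a binary factor to each wire and enforce the gates by linear inequalities. Interpolate between the two endpoints with one continuous factor and \eqref{eq:product}. This represents $\mathcal{Z}$ as a hybrid zonotope of polynomial encoding length. Let $f$ be the network given by (ii), and put $\varepsilon=1/16$.

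Take an input mapped within $\varepsilon$ of $(0,1,1)$ and another with $f_1\ge8K-\varepsilon$. Follow the straight segment between them until $f_1$ first equals $8K-4$. The image of this part is connected and is covered by the disjoint closed $\varepsilon$-neighborhoods of the five graphs. It therefore stays within $\varepsilon$ of the graph of $\gamma_1$. The Lipschitz constant of $f$ is at most $2^{\operatorname{poly}(N)}$, so we can round the two ends of this part to polynomially many bits while moving its image by at most $\varepsilon$. We obtain a curve $g:[0,1]\to\mathbb{R}^3$ within $2\varepsilon$ of that graph, with $|g_1(0)|\le2\varepsilon$ and $g_1(1)>8(K-1)$. Given $f$ and the two rounded ends as advice, $g$ can be evaluated in polynomial time.

For an integer $0\le\tau\le K-1$, bisection finds $t$ with $|g_1(t)-8\tau|\le2\varepsilon$ in polynomially many steps. Then $(g_2(t),g_3(t))$ is within $6\varepsilon<1/2$ of the integer point $\gamma_1(8\tau)$, which is recovered by rounding. A $5$-cycle has no fixed point, so $w$ is in the language exactly when $\gamma_1$ differs at the two ends of the block of $w$. The advice depends only on $N$, which proves (iii).

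Now assume (iii), let $\mathcal{Z}\subset\mathbb{R}^m$ be connected, and put $h=2^{-k-1}$. Form a graph on the points of $h\mathbb{Z}^m$ within $h/2$ of $\mathcal{Z}$, joining points at distance at most $h$ and allowing loops. The closed cubes of radius $h/2$ about these points cover $\mathcal{Z}$ and each meets it, so the graph is connected. Its vertices are named by strings of $a=\operatorname{poly}(\kappa+k)$ bits and are recognized in NP.

Any two vertices are joined by a walk of length $2^a$. Select one by recursively taking the lexicographically first possible midpoint. By Savitch's recursion \cite{savitch}, any entry of this walk is computable in polynomial space. Concatenate the walks from a fixed vertex to every vertex and back, treating strings that name no vertex as the fixed one. This gives a walk $v_0,\dots,v_J$ through all vertices, with $J=2^{2a+1}-1$, whose entries are computable from $(\mathcal{Z},k,j)$ in polynomial space. By (iii), a Boolean circuit of polynomial size maps $j$ to $v_j$.

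Starting from $\rho=t\in[0,J+1)$, the steps
\begin{equation*}
\beta_i=\psi\big(4(\rho-2^i)+1\big),\qquad\rho\leftarrow\rho-2^i\beta_i,
\end{equation*}
for $i=2a,\dots,0$, return the bits of $\lfloor t\rfloor$ whenever the fractional part of $t$ is at most $3/4$. On bits, AND is $\varphi(u+v-1)$ and NOT is $1-u$. Hence a network $g$ of polynomial encoding length satisfies $g(t)=v_{\lfloor t\rfloor}$ for all such $t$.

Following the median device of \cite{lu}, let $f(x)$ be the coordinate-wise median of $g(t)$, $g(t+\frac13)$, and $g(t+\frac23)$, where $t=Jx$. A median of three numbers is their sum minus their maximum and minimum, so $f$ is a network. At least two of the three arguments have fractional part at most $3/4$. Their values lie in $\{v_j,v_{j+1}\}$, where $j=\lfloor t\rfloor$, and equal $v_j$ if $t=j$. Thus $f(x)$ is within $h$ of $v_j$, and $f(j/J)=v_j$. The Hausdorff distance to $\mathcal{Z}$ is at most $3h/2<2^{-k}$, which proves (i).
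\end{proof}

\section{Applications \& Demonstrations}

\subsection{Hard Input Constraints under Neural Network Control}
Suppose that a network supplies the control input of a system, and that this input must lie in a polytope $\mathcal{U}$. We would like to append ReLU layers that correct infeasible commands and leave feasible ones unchanged. There are now no extra inputs to provide the bits used in \eqref{eq:main}, but Yarotsky's approximate multiplication \cite{yarotsky} can replace them.

\begin{theorem}\label{thm:filter}
Let $\mathcal{U}\subset\mathbb{R}^d$ be a full-dimensional polytope with $n_f$ facets. There is a network $f$ with $n_f+O(d\log(d+1))$ neurons such that $f(x)\in\mathcal{U}$ for all $x\in\mathbb{R}^d$ and $f(x)=x$ for all $x\in\mathcal{U}$.
\end{theorem}
\begin{proof}
In the coordinates of Lemma \ref{lem:position}, the facets are given by $h_j^\top x\le1$ with $\|h_j\|_1\le1/r$. First clip $x$ to $\mathcal{B}_\infty^d$, which fixes the points of $\mathcal{U}$. Then compute
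\begin{equation*}
p=\textstyle\sum_j\varphi(h_j^\top x-1),\qquad t=\varphi(1-2p)\in[0,1].
\end{equation*}
Let $\varepsilon$ be the largest power of $2$ not exceeding $r$, and let $S$ be the piecewise affine interpolant of $v^2$ on $\varepsilon\mathbb{Z}$. By the sawtooth construction of \cite{yarotsky}, a network with $O(\log(1/\varepsilon))$ neurons computes $S$ on $[-2,2]$. Define
\begin{equation*}
f_i(x)=\tfrac14\big(S(x_i+t)-S(x_i-t)\big).
\end{equation*}
The error $E(v)=S(v)-v^2$ has period $\varepsilon$ and equals $v(\varepsilon-v)$ on $[0,\varepsilon]$, so it is $\varepsilon$-Lipschitz. Since $2$ is a multiple of $\varepsilon$,
\begin{equation*}
|f_i(x)-tx_i|=\tfrac14|E(x_i+t-2)-E(x_i-t)|\le\tfrac\varepsilon2(1-t).
\end{equation*}
If $x\in\mathcal{U}$, then $t=1$ and $f(x)=x$. In general,
\begin{equation*}
h_j^\top f(x)\le t(1+p)+\tfrac12(1-t)\le1,
\end{equation*}
because either $t=0$ or $p=(1-t)/2$.
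\end{proof}

Although the multiplication is approximate, both conclusions are exact. The filtered controller is still a ReLU network, so the closed-loop reachability results of \cite{ortiz} apply to it unchanged. The corrected command need not be the nearest feasible one.

\subsection{Convex Hulls \& Combinatorial Polytopes}
The obstructions of Theorems \ref{thm:lower} and \ref{thm:pspace} disappear on passing to the convex hull.

\begin{corollary}\label{cor:hull}
If a hybrid zonotope has $s$ generators and an affine hull of dimension $d\ge1$, then its convex hull is exactly the output set of a network with two hidden layers and size $O(ds)$.
\end{corollary}
\begin{proof}
By Carath\'eodory's theorem, the hull consists of the points $c+G\sum_{i=0}^d\xi_i$ such that $\lambda\ge0$, $\sum_i\lambda_i=1$, and
\begin{equation*}
0\le\xi_i\le\lambda_i\mathbf{1},\qquad A\xi_i=\lambda_ib,\qquad\xi_i^b=\lambda_i\zeta_i,
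\end{equation*}
with $\zeta_i\in\{0,1\}^{n_b}$. By \eqref{eq:product}, this is a hybrid zonotope with $O(ds)$ generators. Apply Corollary \ref{cor:convex} and use $d\le s$.
\end{proof}

For example, the tours of $k$ cities have a mixed-integer description with $O(k^2)$ bounded variables and inequalities \cite{mtz}. Their convex hull, the traveling salesman polytope, is therefore the image of a cube under a network with two hidden layers and size $O(k^4)$. In contrast, any polytope that projects onto it has $2^{\Omega(k)}$ facets \cite{rothvoss}, so a constrained zonotope needs $2^{\Omega(k)}$ generators to represent the same set.

\section{Conclusions}
We have shown that the translation from ReLU networks to hybrid zonotopes can be reversed exactly for connected sets. The cost is near-linear for convex sets and polynomial for star-shaped sets. For general connected sets, exact representation can require exponentially many bits, and approximation with polynomially many bits is equivalent to $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.

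We do not know whether the term $d\log d$ in \eqref{eq:equivalence} is necessary, or whether one hidden layer of polynomial size suffices for convex sets. Our results concern the existence of networks in exact arithmetic. Finding them efficiently and keeping their weights moderate are left for future work.

\end{document}
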